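# A short proof of consistency and loss efficiency of Bayesian variable selection under the *g*-prior

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider variable selection in linear regression under Zellner's $g$-prior, with the number $p$ of regressors fixed or growing with the sample size $n$. Mukhopadhyay, Samanta and Chakrabarti (2015) proved that the posterior mode is consistent and loss efficient, whether or not a candidate model is true. We give a short, self-contained proof of all six of their theorems. Models far from the truth are removed by the triangle inequality, and models that strictly contain the truth by one fractional moment of their total posterior odds. No normal, chi-square or $F$ tail estimate is used. The argument also weakens the hypotheses. For example, with a uniform model prior, the requirement that $g$ grow faster than $p^{4+\epsilon}$ becomes $g/(p^2\log n)\to\infty$, which cannot be improved in general.

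**Keywords** Fractional moment · $g$-prior · Loss efficiency · Model selection consistency

## 1 Introduction

With $p$ regressors there are $2^p$ linear models, and a consistency proof for a selection rule must control all of them at once. This is commonly done by bounding a tail probability for each model and adding the bounds. We show that for the $g$-prior this step can be omitted.

Let the response be $y=\mu+e\in\mathbb R^n$, where $e$ has a density, mean zero and covariance matrix $\sigma^2I$, with $\sigma^2>0$ fixed. Let $X$ be a nonrandom $n\times p$ matrix with centered columns, $1\le p<n$. The model space $\mathcal A$ is any nonempty family of subsets of $\{1,\dots,p\}$, and it may include the empty set. For $\alpha\in\mathcal A$, the columns indexed by $\alpha$ form a matrix $X_\alpha$ of full column rank, and the corresponding working model is

$$M_\alpha:\quad y\sim N_n(\mathbf 1\beta_0+X_\alpha\beta_\alpha,\ \sigma^2I). \tag{1}$$

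It has prior probability $\pi_\alpha>0$, and its parameters receive the prior of Zellner (1986),

$$\pi(\beta_0,\sigma^2)\propto\sigma^{-2},\qquad \beta_\alpha\mid\beta_0,\sigma^2\sim N\big(0,\ g\sigma^2(X_\alpha'X_\alpha)^{-1}\big). \tag{2}$$

The selected model $\hat\alpha$ is a posterior mode.

The main result of Mukhopadhyay, Samanta and Chakrabarti (2015), henceforth MSC, is that this rule is consistent. The result has two halves. If no candidate is true, $\hat\alpha$ is asymptotically as close to the truth as the best candidate (their Theorem 1). If a candidate is true, its posterior probability tends to one (their Theorem 5). Their other four theorems concern loss efficiency and non-normal errors. Their proofs of the two halves use three maximal inequalities, separate expansions of the criterion, and a separate treatment of a null true model.

For models that contain the truth, MSC adapt a union bound of Shang and Clayton (2011). Mukhopadhyay (2015) obtains related theorems for a mixture of $g$-priors, including a "model false" result for errors with four moments. Rossell (2018, Lemma 1 and Proposition 3) bounds expected posterior probabilities by integrating $F$ tail estimates. For a closely related prior, his bounds already reflect the fact that the critical power of $p$ is two rather than four. Yang et al. (2016) and Hua and Goh (2020) study $g$-priors when $p$ may exceed $n$.

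Our tools are not new. Bounding the noise in each submodel by the noise in the full model is a standard device. Taking roots of a sum of likelihood ratios before taking expectations is the method of Walker (2004). Li and Lu (2026, Theorem B.8) bound the posterior mass of overfitted generalized linear models by a fractional power, and Martin et al. (2017) gain integrability by tempering the likelihood itself. Our contribution is to reduce the theorems of MSC to these two devices, through the elementary inequality (4) below. Consistency then rests on two lemmas, whose only probabilistic inputs are Markov's inequality, Chebyshev's inequality and the chi-square moment generating function.

Section 2 treats the "model false" case and Sect. 3 the "model true" case. Section 4 shows that the condition on $g$ is sharp, and Sect. 5 compares the proofs. The two lemmas and the sharpness result are proved in the Appendix.

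## 2 The "Model False" case

We begin with notation used in both cases. Let $P_\alpha$ and $P$ be the orthogonal projections onto the column spaces of $[\mathbf 1,X_\alpha]$ and $[\mathbf 1,X]$. Put

$$Q_\alpha=I-P_\alpha,\qquad d_\alpha=\|Q_\alpha\mu\|,\qquad K_n=\max_{\alpha,\gamma\in\mathcal A}\frac{\pi_\alpha}{\pi_\gamma},\qquad h_n=p\log n+\log K_n.$$

By the usual conjugate calculation (see Liang et al. 2008, Section 2.1), the posterior probability of $M_\alpha$ is proportional to

$$w_\alpha=\pi_\alpha(1+g)^{-|\alpha|/2}\,T_\alpha^{-(n-1)/2},\qquad T_\alpha=\|Q_\alpha y\|^2+\frac{\|y-\bar y\mathbf 1\|^2}{g}. \tag{3}$$

Applying $x\le \exp(x-1)$ to $x=T_\gamma/T_\alpha$ gives, for any two models,

$$\frac{w_\alpha}{w_\gamma}\le K_n(1+g)^{(|\gamma|-|\alpha|)/2}\exp\left\{\frac{(n-1)(T_\gamma-T_\alpha)}{2T_\alpha}\right\}. \tag{4}$$

Our standing assumption is

**(A.1)** $\|\mu\|^2=O(n)$, $\log g=O(\log n)$, and $g\ge k$ for a constant $k>0$.

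Since $E\|Pe\|^2\le\sigma^2(p+1)$ and $E\|y\|^2=\|\mu\|^2+n\sigma^2$, Markov's inequality gives

$$\|Pe\|^2=O_p(p),\qquad \|y\|^2=O_p(n). \tag{5}$$

In this section the errors need not be normal, and the candidates are separated from the truth in the following sense:

**(A.2)** $\min_{\alpha\in\mathcal A}d_\alpha^2/h_n\to\infty$.

*Remark 1* The hypotheses of Theorems 1–4 of MSC imply ours. They assume $\|\mu\|^2=O(n)$ and $g=kn^r$ with $r\ge0$, which gives (A.1). For fixed $p$ and fixed prior probabilities, they assume $\min d_\alpha^2>\Delta n$ for large $n$, with $\Delta>0$, while $h_n=O(\log n)$. For growing $p$ they assume, for large $n$,

$$p=O(n^b),\qquad \min d_\alpha^2>\delta n^{1-s},\qquad \log K_n\le n^\beta,$$

where $0<b<1$, $\delta>0$, $\beta<1-s$ and $0\le s<(1-b)/2$. Then $h_n=O(n^b\log n+n^\beta)$, so (A.2) holds, in fact for every $s<1-b$.

### 2.1 Consistency

MSC measure the distance of $M_\alpha$ from the truth by $D_n(\alpha)=d_\alpha^2/(2\sigma^2)$. For normal errors, this is the Kullback–Leibler divergence minimized over the regression coefficients. The following result contains their Theorems 1 and 2.

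**Theorem 1** *Under* (A.1) *and* (A.2),

$$\frac{D_n(\hat\alpha)}{\min_{\alpha\in\mathcal A}D_n(\alpha)}\xrightarrow{p}1.$$

We deduce it from a lemma that will also serve in Sect. 3.

**Lemma 1** *Assume* (A.1). *Let $\gamma$ minimize $d_\alpha$ over $\mathcal A$, and let $\tau_n>0$ be constants with $\tau_n^2/h_n\to\infty$. Then*

$$\sum_{\alpha\in\mathcal A:\ d_\alpha\ge d_\gamma+\tau_n}\frac{w_\alpha}{w_\gamma}\xrightarrow{p}0.$$

See the Appendix for the proof.

*Proof of Theorem 1.* Fix $\epsilon>0$ and take $\tau_n=\epsilon d_\gamma$. With probability tending to one, the sum in Lemma 1 is less than one. It then cannot include the term $w_{\hat\alpha}/w_\gamma\ge1$, so $d_\gamma\le d_{\hat\alpha}<(1+\epsilon)d_\gamma$. □

### 2.2 Loss efficiency

Let $L_n(\alpha)=\|\mu-\hat\mu_\alpha\|^2/n$, where

$$\hat\mu_\alpha=\lambda P_\alpha y+(1-\lambda)\bar y\mathbf 1.$$

The choice $\lambda=g/(1+g)$ gives the Bayes estimator under $M_\alpha$, and $\lambda=1$ gives least squares. The next result contains Theorems 3 and 4 of MSC. It does not need their condition $r>s$, and it allows constant $g$.

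**Theorem 2** *Under* (A.1) *and* (A.2), *for either estimator,*

$$\frac{L_n(\hat\alpha)}{\min_{\alpha\in\mathcal A}L_n(\alpha)}\xrightarrow{p}1.$$

*Proof* The vector $u=\lambda Pe-(1-\lambda)(\mu-\bar y\mathbf 1)$ does not depend on $\alpha$, and $\hat\mu_\alpha-P_\alpha\mu=P_\alpha u$. By Pythagoras' theorem,

$$nL_n(\alpha)=d_\alpha^2+\|P_\alpha u\|^2=\|u\|^2+d_\alpha^2-\|Q_\alpha u\|^2. \tag{6}$$

Since $Q_\alpha\mathbf 1=0$, the norm $\|Q_\alpha u\|$ is within $\|Pe\|$ of $(1-\lambda)d_\alpha$. Put $\kappa=1-(1-\lambda)^2\ge k/(1+k)$. By (5),

$$nL_n(\alpha)=\|u\|^2+\kappa d_\alpha^2\{1+o_p(1)\}, \tag{7}$$

uniformly over any family of models on which $\min d_\alpha^2/p\to\infty$. By (A.2), $\mathcal A$ is such a family. Adding the same nonnegative number to a positive numerator and denominator moves their ratio towards one. Hence

$$1\le\frac{L_n(\hat\alpha)}{\min_\alpha L_n(\alpha)}\le\{1+o_p(1)\}\frac{d_{\hat\alpha}^2}{\min_\alpha d_\alpha^2},$$

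and Theorem 1 completes the proof. □

## 3 The "Model True" case

Now let $e\sim N_n(0,\sigma^2I)$, and let $c\in\mathcal A$ index the true model, so that $d_c=0$. The set $c$ may be empty and may depend on $n$. The remaining models fall into two classes,

$$\mathcal A_1=\{\alpha\in\mathcal A:\alpha\supsetneq c\},\qquad \mathcal A_2=\{\alpha\in\mathcal A:\alpha\not\supseteq c\}.$$

### 3.1 Model selection consistency

In place of (A.2) we assume

**(B.1)** $\min_{\alpha\in\mathcal A_2}d_\alpha^2/h_n\to\infty$, where an empty minimum is $+\infty$;

**(B.2)** $p\log n=o(n)$ and $K_n^2p^2\log n=o(g)$.

**Theorem 3** *Under* (A.1), (B.1) *and* (B.2), *the posterior probability of $M_c$ tends to one in probability.*

*Remark 2* This contains Theorem 5 of MSC, where $g=kn^r$ with $r>0$ and the lower bounds on $d_\alpha^2$ in Remark 1 are imposed on $\mathcal A_2$. For fixed $p$, both (B.1) and (B.2) are immediate. For $p=O(n^b)$ with $0<b<1$, they assume $K_n=O(n^{b_0})$ and

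$$s<(1-b)/2,\qquad r>4b+2b_0.$$

Conditions (B.1) and (B.2) already hold when

$$s<1-b,\qquad r>2b+2b_0.$$

Lemma 1 deals with $\mathcal A_2$. For $\mathcal A_1$ we use the following lemma, also proved in the Appendix.

**Lemma 2** *Under* (A.1) *and* (B.2), $\ \sum_{\alpha\in\mathcal A_1}w_\alpha/w_c\xrightarrow{p}0$.

*Proof of Theorem 3.* The reciprocal of the posterior probability of $M_c$ is

$$1+\sum_{\alpha\in\mathcal A_1}\frac{w_\alpha}{w_c}+\sum_{\alpha\in\mathcal A_2}\frac{w_\alpha}{w_c}.$$

The first sum is $o_p(1)$ by Lemma 2. The second, whenever it is nonempty, is $o_p(1)$ by Lemma 1 with $\gamma=c$ and $\tau_n=\min_{\alpha\in\mathcal A_2}d_\alpha$. □

### 3.2 Loss efficiency

The next result contains Theorem 6 of MSC.

**Theorem 4** *Under the assumptions of Theorem 3, for either estimator,*

$$\Pr\Big\{L_n(\hat\alpha)=\min_{\alpha\in\mathcal A}L_n(\alpha)\Big\}\to1.$$

*Proof* For $\alpha\in\mathcal A_1$, (6) gives $nL_n(\alpha)=\|P_\alpha u\|^2\ge\|P_cu\|^2=nL_n(c)$. By (B.1), (7) holds uniformly on $\mathcal A_2$. Thus, with probability tending to one, $nL_n(\alpha)\ge\|u\|^2\ge nL_n(c)$ for all $\alpha\in\mathcal A_2$. Finally, $\Pr(\hat\alpha=c)\to1$ by Theorem 3. □

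## 4 On the choice of *g*

For $p=n^b$, $g=kn^r$ and a uniform model prior, MSC prove consistency when $r>4b$. They also show that it fails under the null model when $r\le2b$ (their Remark 3). Theorem 3 covers the whole range in between. In particular, their recommended value $g=n^2$ satisfies (B.2) for every $b<1$, whereas their theorem applies to it only for $b<1/2$.

Even the logarithm in the condition on $g$ is needed.

**Proposition 1** *Assume* (A.1) *and normal errors. Let $p=\lfloor n^b\rfloor$ with $0<b<1$, let $X$ have orthogonal columns, and give all $2^p$ models equal prior probability. If the null model is true, its posterior probability tends to one in probability if and only if $g/(p^2\log n)\to\infty$.*

The proof is in the Appendix. The proposition is not used in Theorems 1–4.

## 5 Concluding remarks

There are three sources of simplification. First, we compare residual norms rather than expanding their squares. The cross terms $\mu'Q_\alpha e$ then never appear, and the single variable $\|Pe\|$ controls every model. This removes both maximal inequalities in Lemma 1 of MSC. It also removes the need for separate proofs, and for their summability condition (26), when the errors are not normal.

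Second, the "model false" case and the underfitted models of the "model true" case are handled by the same statement, Lemma 1.

Third, for overfitted models we bound a moment of the sum of the odds. MSC first bound all the chi-square statistics by a union bound (their Lemma 2) and then sum over models. This pays for the number of models twice, which accounts for the exponent four. Rossell (2018) avoids the double count by integrating tail estimates. The fractional moment avoids it with one closed-form expectation, and it needs no special case for the null model.

## 6 Appendix

*Proof of Lemma 1.* Put $z=\mu+Pe$. Since $P_\alpha y=P_\alpha z$ for every $\alpha$,

$$T_\alpha-T_\gamma=\|P_\gamma z\|^2-\|P_\alpha z\|^2=\|Q_\alpha z\|^2-\|Q_\gamma z\|^2.$$

By (5), $\|Pe\|\le\tau_n/4$ with probability tending to one. On this event every $\|Q_\alpha z\|$ is within $\tau_n/4$ of $d_\alpha$. Each model in the sum therefore has $\|Q_\alpha z\|\ge\|Q_\gamma z\|+\tau_n/2$, and so $T_\alpha-T_\gamma\ge\tau_n^2/4$. Also, $T_\alpha/(n-1)\le U_n$ for all $\alpha$, where $U_n=(1+1/k)\|y\|^2/(n-1)=O_p(1)$. By (4), the sum is then at most

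$$2^pK_n(1+g)^{p/2}\exp\left\{-\frac{\tau_n^2}{8U_n}\right\}=\exp\left\{O(h_n)-\frac{\tau_n^2}{8U_n}\right\}\xrightarrow{p}0.\qquad\square$$

*Proof of Lemma 2.* Take $n\ge3$ and put $t=1-1/\log n\in(0,1)$. For $\alpha\in\mathcal A_1$, write $j_\alpha=|\alpha|-|c|$. Since $Q_\alpha\mu=Q_c\mu=0$, and $P_\alpha-P_c$ is a projection of rank $j_\alpha$,

$$W_\alpha:=\frac{T_c-T_\alpha}{\sigma^2}=\frac{e'(P_\alpha-P_c)e}{\sigma^2}\sim\chi^2_{j_\alpha}.$$

Moreover, $T_\alpha\ge\|e\|^2-\|Pe\|^2=n\sigma^2+O_p(\sqrt n+p)$. This lower bound is free of $\alpha$, and it exceeds $tn\sigma^2$ with probability tending to one, because $\sqrt n+p=o(n/\log n)$. On that event, (4) gives

$$\sum_{\alpha\in\mathcal A_1}\frac{w_\alpha}{w_c}\le V_n:=K_n\sum_{\alpha\in\mathcal A_1}g^{-j_\alpha/2}\exp\left(\frac{W_\alpha}{2t}\right).$$

Now raise $V_n$ to the power $t^2$. The map $x\mapsto x^{t^2}$ is subadditive on $[0,\infty)$, and $E\exp(tW_\alpha/2)=(1-t)^{-j_\alpha/2}$. At most $\binom pj$ models have $j_\alpha=j$, and $K_n\ge1$. With $\rho=g^{-t^2/2}(1-t)^{-1/2}$, we obtain

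$$E\,V_n^{t^2}\le K_n\sum_{\alpha\in\mathcal A_1}\rho^{j_\alpha}\le K_n\{(1+\rho)^p-1\}\le K_n\{\exp(p\rho)-1\}. \tag{8}$$

By (A.1), $(1-t^2)\log g=O(1)$, so $\rho=O\big(\sqrt{(\log n)/g}\big)$. Hence $K_np\rho\to0$ by (B.2), and the right side of (8) tends to zero. For $0<\epsilon<1$, Markov's inequality gives $\Pr(V_n>\epsilon)\le\epsilon^{-1}E\,V_n^{t^2}\to0$. □

*Proof of Proposition 1.* Here $K_n=1$ and $\mathcal A_2$ is empty, so sufficiency follows from Theorem 3.

Conversely, consistency implies $R_n:=\sum_{i=1}^p w_{\{i\}}/w_\emptyset\xrightarrow{p}0$. Let $x_i$ be the $i$th column of $X$. The variables $Z_i=x_i'e/(\sigma\|x_i\|)$ are independent standard normal, and $T_\emptyset-T_{\{i\}}=\sigma^2Z_i^2$. Taking reciprocals in (4), with $\alpha=\emptyset$ and $\gamma=\{i\}$, gives

$$R_n\ge(1+g)^{-1/2}\sum_{i=1}^p\exp(\theta Z_i^2/2),\qquad \theta=\frac{g}{1+g}\cdot\frac{(n-1)\sigma^2}{\|Q_\emptyset e\|^2}. \tag{9}$$

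In particular, $p^2/g\to0$. It follows that $\theta=1+O_p(p^{-2}+n^{-1/2})$, and so $(\theta-1)\log p\xrightarrow{p}0$.

Let $Y_i=\exp(Z_i^2/2)$ if $Z_i^2\le\log p$, and $Y_i=0$ otherwise. Then $EY_i=\sqrt{(2/\pi)\log p}$ and $0\le Y_i\le\sqrt p$. The average of the $Y_i$ therefore has variance at most $EY_1/\sqrt p$, which tends to zero. By (9) and Chebyshev's inequality,

$$R_n\ge\frac{p^{-|\theta-1|/2}}{\sqrt{1+g}}\sum_{i=1}^pY_i=\{1+o_p(1)\}\sqrt{\frac{2p^2\log p}{\pi(1+g)}}.$$

Thus $p^2\log p=o(g)$. Since $\log p\sim b\log n$, the result follows. □
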